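# Preferring Sleeping Threads Simplifies the Proof of Sleep-Set Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzan, Klumpp and Podelski add one *sleep* flag to each thread of a parameterized program. Their main theorem says that the resulting program is a commutativity-based *reduction* of the original, for every number of threads. We prove this theorem by choosing one extremal execution and swapping one pair of adjacent steps. The idea is to order executions so that a forbidden move, that of a sleeping thread, is the *most* preferred move. The proof needs neither a description of the pruned traces nor an invariant about sleep sets. It covers all thread templates and all pairwise preference orders, and soundness follows immediately. It also applies to contextual semi-commutativity, provided that reduction is stated for executions and the two arguments of the original commutativity condition are exchanged. Two counterexamples show that neither proviso can simply be dropped.

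## 1 Introduction

A *reduction* of a concurrent program keeps at least one trace from each class of traces that differ only in the order of commuting statements. A verifier may then work on the reduction, which often has simpler invariants. Farzan, Klumpp and Podelski [1] brought this method to *parameterized programs*, in which arbitrarily many threads run one template. They transform a program $\mathcal P$ into a parameterized program $\mathcal P_{\mathit{sleep}}$ that maintains a sleep set [2] in Boolean flags and blocks every sleeping thread. Their main theorem [1, Theorem 4.8] states that the feasible traces of $\mathcal P_{\mathit{sleep}}$ form a reduction of those of $\mathcal P$. The soundness of their verification method rests on it.

The difficulty in such a theorem is that a sleep flag has memory: a thread may be blocked because of a step taken arbitrarily long ago. The shortest earlier proofs that we know, due to Farzan and Vandikas [3, 4], unfold this memory. They describe the pruned traces by a forbidden pattern of unbounded length, move the blocked statement across the whole pattern, and obtain a lexicographically smaller trace. This raises a question: can the theorem be proved from a *single* update of the flags?

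It can, once the order is changed. We give a step the cost $0$ if its thread is asleep, and otherwise the rank of its thread in the preference order. The update rule then says that a blocked step can be swapped with an unblocked step just before it, and that the swap lowers the cost at the earlier position. A lexicographically cheapest execution therefore has no blocked step.

The contributions are as follows.

- We prove the Reduction and Soundness theorems of [1] by this argument, for every template and every pairwise preference order (Section 4.1). No outside result is used.
- We show that the same argument handles contextual semi-commutativity, at the level of executions and with a corrected commutativity test. The extension as literally stated in [1, Section 7] fails, and we give counterexamples (Section 5).

For completeness, Section 4.2 proves the accompanying minimality result. It needs fixed thread IDs, the branching assumption of [1], and a preference order that is determined by the trace. That argument is the classical one, and we claim no simplification of it.

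## 2 Motivating Example

Consider three awake threads, preferred in the order $1,2,3$, whose next statements are respectively
$$a:\ \texttt{x:=1},\qquad b:\ \texttt{y:=1},\qquad c:\ \texttt{x:=2}.$$
Here $b$ commutes with both $a$ and $c$, which do not commute with each other. A thread falls asleep when a less preferred thread executes a statement that commutes with its own. It stays asleep as long as the executed statements commute with its own.

The trace $cab$ is blocked, since $c$ puts thread 2 to sleep and $a$ does not wake it. The unblocked equivalent trace is $bca$, two swaps away.

| trace | ranks of the moving threads | costs ($0$ if asleep) |
|---|---|---|
| $c\,a\,b$ | $3,1,2$ | $3,1,0$ |
| $c\,b\,a$ | $3,2,1$ | $3,0,0$ |
| $b\,c\,a$ | $2,3,1$ | $2,3,1$ |

In the usual lexicographic order, shown in the middle column, the only swap available from $cab$ makes the trace *larger*. A proof based on that order must look back to $c$ and make both swaps at once. In general there is no bound on how far it must look.

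In the right column, each of the two swaps makes the sequence lexicographically smaller. The first swap even creates a new blocked step, but that step comes too late to affect the comparison.

## 3 Parameterized Concurrent Programs

All notions in this section are taken from [1].

*Programs.* A parameterized program $\mathcal P$ has global variables, thread-local variables, and a template. The template consists of a finite set $\mathbf{Loc}$ of locations, an initial location, and a finite set $\Delta$ of edges $\langle\ell,\mathit{st},\ell'\rangle$ labeled by statements. We write $\mathit{enabled}(\ell)$ for the set of labels of edges leaving $\ell$. The instance $\mathcal P(n)$ has threads $1,\dots,n$, each with its own copy of the local variables. The *indexed statement* $\mathit{st}{:}i$ is $\mathit{st}$ executed by thread $i$. A *trace* is a sequence of indexed statements.

*Semantics.* An indexed statement $a$ denotes a binary relation $[\![a]\!]$ on valuations, so it may block or be nondeterministic. A trace denotes the composition of these relations. A *configuration* consists of a valuation and a location $\mathit{pc}_i$ for each thread $i$. A *step* $C\xrightarrow{\mathit{st}:i}C'$ moves thread $i$ along an edge labeled $\mathit{st}$, leaves the other threads in place, and changes the valuation according to $[\![\mathit{st}{:}i]\!]$. An *execution* is a finite sequence of consecutive steps that starts with all threads at the initial location. A trace is *feasible* if it labels an execution. We write $\mathcal P(n)\cap\mathbf{Feas}$ for the set of feasible traces of $\mathcal P(n)$.

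*Correctness.* A specification consists of a precondition and of assertions attached to some locations. The program is *correct* if no execution of any instance starts with the precondition true for all threads and ends with a thread violating the assertion at its location.

*Commutativity.* Statements $a,b$ of different threads *commute* if $[\![ab]\!]=[\![ba]\!]$. Two traces are *equivalent* if one arises from the other by repeatedly exchanging adjacent commuting statements. A subset $L'\subseteq L$ is a *reduction* of $L$ if every trace in $L$ is equivalent to one in $L'$.

*Preference orders.* Threads carry pairwise distinct, constant integer IDs. A total and transitive relation $R\subseteq\mathbf{Loc}^2$ induces the *pairwise preference order*
$$\mathrm{pref}(j,i)\;:\equiv\;\langle \mathit{pc}_j,\mathit{pc}_i\rangle\in R\ \land\ \big(\langle \mathit{pc}_i,\mathit{pc}_j\rangle\in R\to \mathit{id}_j\le \mathit{id}_i\big).$$
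This compares threads by location and breaks ties by ID, so it totally orders the threads in each configuration. The *rank* of a thread is its position in this order, from $1$ (most preferred) to $n$. The case $R=\mathbf{Loc}^2$ is the order by IDs used in [1, Section 4].

**Definition 3.1 (Sleep Instrumentation).** Let $\mathrm{comm}(j,a)$ be the condition that $a$ commutes with $\mathit{st}{:}j$ for every $\mathit{st}\in\mathit{enabled}(\mathit{pc}_j)$. The program $\mathcal P_{\mathit{sleep}}$ has two fresh local variables, $\mathit{id}$ and $\mathit{sleep}$. Initially the IDs are arbitrary distinct integers and all sleep flags are false. Every edge label $\mathit{st}$ is replaced by the following atomic block, where $i$ is the executing thread:
$$
\begin{array}{l}
\textbf{assume}\ \lnot\mathit{sleep}_i\\
\textbf{for}\ j\ne i:\ \ \mathit{sleep}_j:=\big(\mathit{sleep}_j\lor\mathrm{pref}(j,i)\big)\land\mathrm{comm}(j,\mathit{st}{:}i)\\
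\mathit{st}
\end{array}
$$
The specification is unchanged. The map $\pi$ on traces replaces each block by its original statement.

## 4 Reductions of Parameterized Programs

Throughout this section, $\mathcal P$ and $R$ are arbitrary. Fix $n$ and an assignment of distinct IDs.

### 4.1 Reduction by a Single Swap

We can run the flag updates of Definition 3.1 along *any* execution of $\mathcal P(n)$ by ignoring the guard $\lnot\mathit{sleep}_i$. Before each step, every thread is then *asleep* or *awake*, depending only on the execution so far. Call the execution *legal* if no thread moves while asleep. Since the original statements do not touch the new variables, the executions of $\mathcal P_{\mathit{sleep}}(n)$ with the given IDs are exactly the legal executions, annotated with their flags.

A *swap* replaces two consecutive steps
$$C\xrightarrow{a}D\xrightarrow{b}E\qquad\text{by}\qquad C\xrightarrow{b}D'\xrightarrow{a}E,$$
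where $a$ and $b$ commute. A suitable $D'$ always exists: the equation $[\![ab]\!]=[\![ba]\!]$ supplies its valuation, and the two threads take the same edges as before. Swaps preserve the length of an execution and its first and last configurations. These are configurations of $\mathcal P(n)$, and the flags are recomputed after a swap.

**Definition 4.1 (Cost).** The *cost* of a step is $0$ if its thread is asleep just before the step. Otherwise it is the rank of that thread just before the step.

Thus an execution is legal exactly when none of its steps costs $0$.

**Theorem 4.2 (Legal Reordering).** *Every execution of $\mathcal P(n)$ can be turned into a legal execution by finitely many swaps.*

*Proof.* Among the executions obtainable by swaps, choose one whose sequence of costs is lexicographically least. This is possible because all these sequences lie in the finite set $\{0,\dots,n\}^m$, where $m$ is the length of the execution.

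Suppose that some step costs $0$, and consider the first such step. All threads start awake, so it has a predecessor. We thus have a step $a$ of an awake thread $i$, followed by a step $b$ of a sleeping thread $j$. A step leaves its own thread's flag unchanged, so $j\neq i$. Hence $a$ assigned true to $\mathit{sleep}_j$, which means that just before $a$ we have
$$\big(\mathit{sleep}_j\lor\mathrm{pref}(j,i)\big)\ \land\ \mathrm{comm}(j,a).$$
By the second conjunct, we can swap $a$ and $b$. By the first conjunct, $b$ then costs less than $a$ did in that position: its cost is $0$ or a rank below that of $i$. All earlier costs are unchanged. This contradicts the choice of the execution. ∎

The two theorems of [1] can be read off directly.

**Theorem 4.3 (Reduction; Theorem 4.8 in [1]).** *For every $n$, the set $\pi(\mathcal P_{\mathit{sleep}}(n)\cap\mathbf{Feas})$ is a reduction of $\mathcal P(n)\cap\mathbf{Feas}$.*

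*Proof.* Legal executions are executions of $\mathcal P(n)$, which gives the inclusion. Given a feasible trace of $\mathcal P(n)$, apply Theorem 4.2, with any IDs, to one of its executions. The resulting legal execution has an equivalent trace. ∎

**Theorem 4.4 (Soundness; Theorem 4.9 in [1]).** *$\mathcal P$ is correct if and only if $\mathcal P_{\mathit{sleep}}$ is correct.*

*Proof.* Correctness depends only on the pairs of first and last configurations of executions, with IDs and flags ignored. By Theorem 4.2, the two programs have the same such pairs for every $n$. ∎

### 4.2 Minimality

The next result is [1, Proposition 4.10] with its hypotheses spelled out. Its proof follows the standard first-difference argument, as in [3, Theorem 6.7].

**Proposition 4.5 (Minimality).** *Assume that*

1. *the IDs are fixed;*
2. *every set $\mathit{enabled}(\ell)$ with more than one element has the form $\{\mathbf{assume}\ e,\ \mathbf{assume}\ \lnot e\}$; and*
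3. *$R=\mathbf{Loc}^2$, or the source and label of an edge determine its target.*

*Then every feasible trace of $\mathcal P(n)$ is equivalent to exactly one trace that labels a legal execution.*

*Proof.* Existence is Theorem 4.2. For uniqueness, note that a statement $a$ of another thread commutes with $(\mathbf{assume}\ e){:}j$ exactly when every pair in $[\![a]\!]$ preserves the truth value of $e$ for thread $j$. This condition is the same for $e$ and $\lnot e$. So by (2), $\mathrm{comm}(j,a)$ holds as soon as $a$ commutes with *one* enabled statement of $j$.

Suppose that $uav$ and $ubw$ are equivalent traces of legal executions, with statements $a\ne b$. Equivalence preserves the subsequence of each thread, so $a$ and $b$ belong to different threads, say $i$ and $j$. By (1) and (3), the preference order after $u$ is the same in both executions. By symmetry, assume that it prefers $j$ to $i$.

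The first statement of $j$ in $v$ is $b$, so write $v=v_1bv_2$ with no statement of $j$ in $v_1$. This occurrence of $b$ follows the statements of $av_1$ in one trace and precedes them in the other. It therefore commutes with each of them. In the execution labeled $uav_1bv_2$, the step $a$ thus puts $j$ to sleep, and every step of $v_1$ keeps it asleep. Then $j$ executes $b$ while asleep, a contradiction. ∎

Hypothesis (2) is stated in [1]. The other two are implicit there, and neither can be omitted. To see this, label all edges by $\mathbf{assume}\ \mathit{true}$ and write traces as sequences of thread indices.

- Without (1), the equivalent traces $12$ and $21$ are both legal, each for one order of the IDs.
- Without (3), take edges from the initial location $\ell_0$ to $\ell_1$ and $\ell_2$, and from both of these to $\ell_3$. Let $R$ order the locations strictly as $\ell_1,\ell_0,\ell_2,\ell_3$, and let $\mathit{id}_1<\mathit{id}_2$. Then $112$ is legal if thread 1 passes through $\ell_1$, and the equivalent trace $121$ is legal if it passes through $\ell_2$.

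## 5 Contextual Semi-Commutativity

Section 7 of [1] allows swaps that are valid in one direction only, and only in some states. For statements $a,b$ of different threads, one is given a *commutativity condition* $\varphi(a,b)$ such that
$$s\models\varphi(a,b)\ \text{ and }\ (s,s')\in[\![ab]\!]\quad\Longrightarrow\quad(s,s')\in[\![ba]\!].$$
A *contextual swap* exchanges steps $C\xrightarrow{a}D\xrightarrow{b}E$ for which $C$ satisfies $\varphi(a,b)$. As before, the result is an execution with the same first and last configurations.

For traces, [1] uses a stricter notion. The trace $uabv$ may be rewritten to $ubav$ if some valid commutativity condition for $(a,b)$ holds after *every* execution with trace $u$. A trace is *covered* by the traces reachable from it by such rewritings. Covering then replaces equivalence in the definition of a reduction.

**Definition 5.1 (Contextual Test).** Let $\mathrm{comm}(j,a)$ be the condition that $\varphi(a,\mathit{st}{:}j)$ holds in the current valuation for every $\mathit{st}\in\mathit{enabled}(\mathit{pc}_j)$.

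**Theorem 5.2 (Contextual Reduction).** *Instrument $\mathcal P$ with the test of Definition 5.1 and any pairwise preference order.*

1. *For all $n$ and all distinct IDs, every execution of $\mathcal P(n)$ can be turned into a legal one by contextual swaps.*
2. *$\mathcal P$ is correct if and only if $\mathcal P_{\mathit{sleep}}$ is correct.*
3. *Suppose that the truth value of each $\varphi(a,b)$ at the end of an execution depends only on the trace of that execution, as it does for constant conditions. Then, for every $n$, $\pi(\mathcal P_{\mathit{sleep}}(n)\cap\mathbf{Feas})$ is a reduction of $\mathcal P(n)\cap\mathbf{Feas}$ with respect to covering.*

*Proof.* The proof of Theorem 4.2 uses the test once, to swap $a$ with a following step $b$ of thread $j$ when $\mathrm{comm}(j,a)$ holds before $a$. Definition 5.1 guarantees $\varphi(a,b)$ at that point. The proof never reverses a swap, so it gives (1) verbatim. Part (2) follows as in Theorem 4.4. Under the hypothesis of (3), each contextual swap is a permitted rewriting of the trace, so (3) follows as in Theorem 4.3. ∎

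Theorem 5.2 departs from the claim in [1, Section 7] in two ways. Definition 7.2 there uses $\varphi(\mathit{st}{:}j,a)$, with the arguments in the opposite order. Also, reduction of traces is claimed there without the hypothesis in (3). A single template shows why both changes are made:
$$\ell_0\xrightarrow{\ \mathit{inc}\ }\ell_1\xrightarrow{\ \mathit{wait}\ }\ell_2\xrightarrow{\ \mathit{check}\ }\ell_3,$$
$$\mathit{inc}=[\,x:=x+1;\ y:=x\,],\qquad \mathit{wait}=\mathbf{assume}\ z\lor y<x,\qquad \mathit{check}=\mathbf{assume}\ z.$$
The integer $x$ and the Boolean $z$ are global, the integer $y$ is local, and $\mathit{inc}$ is atomic. Let $R$ strictly prefer $\ell_1$ to the other locations, which are tied. We write thread indices as subscripts.

**Example 5.3 (The Opposite Argument Order Is Unsound).** Let $\varphi(\mathit{wait}_j,a)$ be true for every statement $a$ of another thread, and let all other conditions be false. These conditions are valid, because no step of another thread can falsify $z\lor y_j<x$. Take the precondition $\lnot z$ and assert $\mathit{false}$ at $\ell_2$. The trace $\mathit{inc}_1\,\mathit{inc}_2\,\mathit{wait}_1$ shows that $\mathcal P$ is incorrect.

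With the opposite argument order, $\mathrm{comm}(j,a)$ holds whenever $\mathit{pc}_j=\ell_1$. A thread $j$ arrives at $\ell_1$ with $y_j=x$, so it can proceed only after another thread executes $\mathit{inc}$. That step puts $j$ to sleep, and no later step wakes it. No thread of any instance reaches $\ell_2$, so the instrumented program is correct.

**Example 5.4 (Covering of Traces Can Fail).** Let $\varphi(\mathit{inc}_i,\mathit{wait}_j)=\varphi(\mathit{wait}_j,\mathit{inc}_i)=z$, and let all other conditions be false. These conditions are valid, and the argument order is now irrelevant. Take the precondition $\mathit{true}$. The trace
$$\tau=\mathit{inc}_1\ \mathit{inc}_2\ \mathit{wait}_1\ \mathit{check}_1$$
is feasible, and $z$ is true in all of its executions. So $\mathit{inc}_2$ puts thread 1 to sleep, whatever the IDs are, and $\tau$ has no legal execution.

Yet no other trace covers $\tau$, because none of its three adjacent pairs may be exchanged:

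- The pair $\mathit{inc}_1\,\mathit{inc}_2$ always yields $y_1<y_2$, while the reverse order yields $y_2<y_1$.
- The prefix $\mathit{inc}_1$ can end with $\lnot z$ and $y_1=x$. From there, $\mathit{inc}_2\,\mathit{wait}_1$ can be executed and $\mathit{wait}_1\,\mathit{inc}_2$ cannot.
- The last two statements belong to the same thread.

Both examples concern the definitions as printed in the November 2023 version of [1]. We make no claim about later versions or about the implementation.

## 6 Related Work

### 6.1 Correctness Proofs for Sleep Sets

The instrumentation and the statements of Theorems 4.3 and 4.4 and Proposition 4.5 are due to Farzan, Klumpp and Podelski [1], who build on their sleep set automaton for a fixed number of threads [5]. The text of [1] available to us states these results without proofs. We therefore compare with the proofs for sleep sets in general.

The closest are those of Farzan and Vandikas ([3, Lemma 6.5] and, for semi-commutativity, [4, Lemma 4.4 and Theorem 4.6]). They are already short, and have three ingredients:

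1. The recursively defined set of pruned words is identified with the set of words $u\,a\,v\,b\,w$ in which $b$ is preferred to $a$ after $u$ and commutes with every letter of $av$.
2. The letter $b$ is moved across all of $av$.
3. The result is smaller in a well-founded lexicographic order.

The pattern in (1) goes back to the description of lexicographic normal forms by Anisimov and Knuth [6]. Written out, (1) and (2) each take an induction along a word. To apply the result to [1], one must also relate sets of sleeping statements to flags of threads. Our proof keeps the lexicographic extremal principle (3), which we take from this line of work. The change of order removes (1), reduces (2) to the definition of a swap, and lets the argument run directly on the flags.

Sleep sets themselves are due to Godefroid [2]. His analysis is an induction on path length with a strengthened hypothesis, namely that no path equivalent to the remaining one begins with a sleeping transition. Our proof maintains no such invariant. His analysis also treats stored states and persistent sets, which do not arise here.

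### 6.2 Pruning by Adjacent Pairs

Commutativity pruning [7], edge lean search [8] and peephole partial order reduction [9] forbid adjacent commuting steps that are out of order. For such memoryless rules, it is a familiar argument that one swap improves any offending trace. These rules prune less than sleep sets do: they keep the trace $cab$ of Section 2. Wehrle and Helmert [10] compare several pruning techniques, including sleep sets.

What we add is Definition 4.1. Once sleeping threads are placed first, the sleep set rule becomes a condition on adjacent pairs, and the one-swap argument applies to it. We have not seen this order used in earlier proofs.

## 7 Conclusion

The reduction theorem of [1] follows from one reading of the update
$$\mathit{sleep}_j:=(\mathit{sleep}_j\lor\mathrm{pref}(j,i))\land\mathrm{comm}(j,a).$$
Its second conjunct permits a swap, and its first conjunct makes that swap an improvement. The same reading fixes the direction in which a semi-commutativity test must be applied. It also explains why tests that depend on the state yield a reduction of executions, but not always one of traces.

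## References

[1] A. Farzan, D. Klumpp, A. Podelski. Commutativity Simplifies Proofs of Parameterized Programs. arXiv:2311.02673, November 2023. Also in POPL 2024. Numbering refers to the arXiv text.

[2] P. Godefroid. *Partial-Order Methods for the Verification of Concurrent Systems.* LNCS 1032, Springer, 1996.

[3] A. Farzan, A. Vandikas. Reductions for Automated Hypersafety Verification. arXiv:1905.09242, 2019.

[4] A. Farzan, A. Vandikas. Reductions for Safety Proofs (Extended Version). arXiv:1910.14619, 2019. Conference version in POPL 2020.

[5] A. Farzan, D. Klumpp, A. Podelski. Sound Sequentialization for Concurrent Program Verification. PLDI 2022.

[6] A. V. Anisimov, D. E. Knuth. Inhomogeneous Sorting. *International Journal of Computer and Information Sciences* 8, 1979.

[7] P. Haslum, H. Geffner. Admissible Heuristics for Optimal Planning. AIPS 2000.

[8] D. Bošnački, E. Elkind, B. Genest, D. Peled. On Commutativity Based Edge Lean Search. ICALP 2007.

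[9] C. Wang, Z. Yang, V. Kahlon, A. Gupta. Peephole Partial Order Reduction. TACAS 2008.

[10] M. Wehrle, M. Helmert. About Partial Order Reduction in Planning and Computer Aided Verification. ICAPS 2012.
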